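# A SQUARE-ROOT LAW FOR SHARED THRESHOLDS AND WEAK ε-NETS ON GRIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A worst-case risk over many data subsets can be bounded using a few auxiliary values, called thresholds, that the subsets share. When each threshold is a number and $P$ of them suffice, a sufficient set can be found with nearly $P$ queries. We determine this cost, up to a constant factor in the exponent, when thresholds are vectors of bounded precision and the bounds are arbitrary convex functions. Suppose that $P$ points of the grid $\{-M,\dots,M\}^d$ suffice, and that one query returns a value and a subgradient for every subset. For $M\ge(20d)^6$ and $M\le P\le M^d$, the optimal number of queries is $\exp(\Theta(\sqrt{d\log M\log P}))$. At $M=P$ this is $P^{\Theta(\sqrt d)}$.

The upper bound comes from a theorem in discrete geometry. For fixed $d$ and $L\ge1$, every probability distribution on a grid with $M\le\varepsilon^{-L}$ has a weak $\varepsilon$-net for convex sets of size $O(\varepsilon^{-2\sqrt{Ld}-2})$. The known exponent for arbitrary point sets is close to $d$, and the order $\sqrt d$ is optimal on these grids. The exponent for unrestricted coordinates remains open.

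## 1 INTRODUCTION

A robust learner may score a model by its largest risk over a family of data subsets, called branches. For conditional value-at-risk (CVaR), each branch risk is a minimum over one scalar threshold (Rockafellar & Uryasev, 2000). Anonymous (2027) uses this form to verify that an update lowers the largest risk. The thresholds that bound a branch below the current risk form an interval, and points meeting all the intervals prove descent. If $P$ points suffice for $K$ branches, random branch selection finds a sufficient set in at most $2P(1+\log(K/P))$ expected branch queries. Many risks, including mixtures of CVaR levels and risks under moment constraints, need a vector of auxiliary variables. The intervals then become convex sets in $\mathbb R^d$. How much more expensive is it to find a short certificate than to check one?

The answer depends on weak $\varepsilon$-nets, which are point sets meeting every convex set of probability at least $\varepsilon$. Alon et al. (1992) bounded their size in terms of $d$ and $\varepsilon$ alone. Chazelle et al. (1995) obtained $\varepsilon^{-d}$ up to logarithms, and Rubin (2021) lowered the exponent to about $d-1/2$. The classical lower bounds are $e^{\Omega(\sqrt d)}$ at constant $\varepsilon$ (Matoušek, 2002a) and $\Omega_d(\varepsilon^{-1}\log^{d-1}(1/\varepsilon))$ (Bukh et al., 2011). Bhore et al. (2026) recently proved a lower-bound exponent of $\sqrt{d/2}+O(1)$, which leaves a gap between order $\sqrt d$ and order $d$. Nets of dimension-free size exist if they only have to come near each convex set (Adiprasito et al., 2020). On the query side, Har-Peled et al. (2021) give nearly instance-optimal use of a separation oracle in the plane. Patel & Vempala (2026) learn intersections of halfspaces with a margin, in a running time of the same square-root form as our bounds.

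Our net construction rests on a counting observation. Give each subset of the grid a *core*, consisting of the points of a slightly finer grid that lie deep inside it. Cores shrink when we pass to subsets, but a subset of sufficient mass has a nonempty core. A large proportional drop in core size can therefore occur only a few times in succession. After these drops we reach a piece whose heavy subsets all retain a substantial fraction of its core. A sample from that core meets all their convex hulls.

The checking algorithm keeps weights on the grid and queries a weak net for those weights. If a branch stays unresolved, its subgradients confine its useful thresholds to a convex set of small weight. Doubling the weight of this set moves the distribution toward the unknown certificate.

The paper makes three contributions.

- We construct exact weak $\varepsilon$-nets with exponent $O(\sqrt d)$ for all distributions on grids of side polynomial in $1/\varepsilon$. The bound is explicit in every dimension.
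- We give a deterministic discovery algorithm whose query count does not depend on the number of branches, provided a certificate of size $P$ lies on the grid.
- We prove a randomized query lower bound. For $M\ge(20d)^6$ and $M\le P\le M^d$, it shows that both upper bounds are optimal up to a constant factor in the exponent.

## 2 CHECKING DESCENT WITH VECTOR THRESHOLDS

### 2.1 RESPONSES, COVERS, AND QUERIES

Fix the proposed model parameters and a comparison level $c$, such as the current risk. Each branch $B$ in a finite family $\mathcal B$ has a convex, coercive *response* $F_B:\mathbb R^d\to\mathbb R$. The branch risks and the robust risk are

$$f_B=\min_t F_B(t),\qquad V_{\rm D}=\max_{B\in\mathcal B}f_B .$$

*Descent* means $V_{\rm D}<c$. For example, suppose observation $i$ has loss $\ell_i$ and feature vector $\phi_i\in\mathbb R^d$, with the origin interior to the convex hull of each branch's features. The response $\max_{i\in B}\{\ell_i-\langle t,\phi_i\rangle\}$ then gives the largest reweighted loss among reweightings whose mean feature is zero.

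A *cover* is a set $T\subset\mathbb R^d$ such that every branch has $F_B(t)<c$ for some $t\in T$. We measure the precision of a cover by asking that it lie in

$$\mathcal G=\{-M,\dots,M\}^d ,$$

where $M$ is a positive integer. A margin supplies such a cover. Suppose the responses are $\Lambda$-Lipschitz in the maximum norm, and $P$ points of $[-R,R]^d$ bound every branch by $c-\mu$. Rounding and rescaling then give a grid cover with $M=\lceil R\Lambda/\mu\rceil$.

We use the two queries of Anonymous (2027), including the subgradients allowed in Appendix B.6 of that paper. A *branch query* returns $f_B$ and a minimizer of $F_B$. A *sweep* at any $t\in\mathbb R^d$ returns $F_B(t)$ and one subgradient $g_B(t)$ for every branch. Each query costs one unit. The instance fixes which minimizers and subgradients are returned.

Consider randomized algorithms that know $d,M,P,c$ and the branch labels, and that decide descent with error at most $1/3$ on every instance. Let $Q(d,M,P)$ be their optimal worst-case expected query count on instances having a cover of at most $P$ points in $\mathcal G$. The number of branches is unrestricted.

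### 2.2 WHAT DISCOVERY COSTS

Let $\sigma$ be a probability distribution on $\mathcal G$. A finite set $S\subset\mathbb R^d$ is a *weak $\varepsilon$-net* for $\sigma$ if it meets every convex set $C$ with $\sigma(C)\ge\varepsilon$. Let $W(d,M,\varepsilon)$ be the smallest size that suffices for every such $\sigma$. Logarithms are natural, and throughout we write

$$\lambda=\log(2dM).$$

**Theorem 1 (Square-root law).** *For all integers $d,M\ge1$ and $1\le P\le|\mathcal G|$, both $Q(d,M,P)$ and $W(d,M,1/P)$ are at most $\exp(O(\sqrt{d\lambda\log(2P)}))$. If $M\ge(20d)^6$ and $M\le P\le M^d$, then*

$$\log Q(d,M,P)=\Theta\Big(\sqrt{d\log M\log P}\Big),\qquad \log W(d,M,1/P)=\Theta\Big(\sqrt{d\log M\log P}\Big). \tag{1}$$

*All implied constants are absolute.*

Checking a supplied cover takes $P$ sweeps, while sweeping the whole grid takes $(2M+1)^d$. On a logarithmic scale, the cost of discovery has the order of the geometric mean of these two costs. Section A.5 derives Theorem 1 from the next three theorems.

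## 3 SHARING POINTS ACROSS CONVEX SETS

### 3.1 SMALL WEAK NETS ON A GRID

The integer $r$ below limits how many times a core may shrink. Increasing it lowers the cost of sampling within a piece and raises the number of pieces.

**Theorem 2 (Weak nets on a grid).** *For all integers $d,M,r\ge1$ and every $0<\varepsilon\le1$,*

$$W(d,M,\varepsilon)\le 96\,d^4\lambda^2\,(17d^2M)^{d/r}\,(2/\varepsilon)^{r+1}. \tag{2}$$

For fixed $d$ and $L$, with $M\le\varepsilon^{-L}$, the choice $r=\lceil\sqrt{Ld}\rceil$ gives

$$W(d,M,\varepsilon)=O_{d,L}\big(\varepsilon^{-2\sqrt{Ld}-2}\big). \tag{3}$$

Indeed, $Ld/r+r+1<2\sqrt{Ld}+2$, and the strict inequality absorbs the logarithms. For fixed $\varepsilon$ and growing $d$, the theorem gives nets of size $\exp(O(\sqrt{d\log d}))$ for every distribution on the Boolean cube.

**Why the nets are exact.** A heavy convex set can lie in a hyperplane, so its volume does not measure how easy it is to hit. We count points of the grid refined by the factor $2(d+1)^2$. Every weighted subset of $\mathcal G$ has a deep point on this refined grid, whatever its affine dimension (Lemma 6). This keeps the cores nonempty.

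**Why one sample serves every convex set.** There are too many heavy convex sets for a direct union bound. We enlarge each one to a set described by a short list of halfspaces, in such a way that the core of the enlargement stays inside the original. Section A.2 gives the proof. The short lists are fingerprints in the sense of Kleitman & Winston (1982). The decomposition into pieces resembles the factoring of convex sets by Wang & Zahl (2025), and the balance in $r$ parallels the volume argument of Patel & Vempala (2026).

### 3.2 REWEIGHTING TURNS NETS INTO COVERS

Algorithm 1 combines these nets with iterative reweighting (Clarkson, 1995; Brönnimann & Goodrich, 1995). Reweighting normally requires explicit knowledge of a set that the net missed. Here the subgradients provide a convex superset of it that the net also misses.

**Algorithm 1** Discovering a cover

**Require:** Dimension $d$, grid size $M$, cover bound $P$, level $c$

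1. Give every point of $\mathcal G$ weight one.
2. Repeat at most $12Pd\lambda$ times:
   - Find a smallest weak $1/(2P)$-net $S$ for the normalized weights, and sweep its points.
   - If $S$ is a cover, return *descent*.
   - Otherwise choose a branch $B$ with $F_B(z)\ge c$ for all $z\in S$. Double the weight of every grid point in
   $$C=\{t:\ F_B(z)+\langle g_B(z),t-z\rangle<c\ \text{ for all }z\in S\}.$$
3. Query every branch and return the exact decision.

**Theorem 3 (Discovery from weak nets).** *Algorithm 1 is deterministic and always correct. If a cover of at most $P$ points lies in $\mathcal G$, it returns a cover using no branch queries and at most*

$$12Pd\lambda\cdot W\big(d,M,1/(2P)\big) \tag{4}$$

*sweeps.*

Each unsuccessful round doubles the weight of a point of the unknown cover, while the total weight grows slowly. Section A.3 compares these two growth rates.

## 4 LOWER BOUNDS AND COMPUTATION

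### 4.1 A COVER THAT SWEEPS RARELY REVEAL

In the hard instances, a threshold consists of $s$ symmetric $k\times k$ matrices. The cover offers $p$ choices for each matrix.

**Theorem 4 (Mixed-query lower bound).** *Let $s\ge1$, let $k\ge4$ be even, and let $d\ge sk(k+1)/2$. For integers $p\ge19d$ and $M\ge dp^2$,*

$$Q(d,M,p^s)\ \ge\ \frac1{72\,p^{s}}\Big(\frac{p}{19d}\Big)^{sk/4}. \tag{5}$$

*The hard instances have $K$ branches, where $\log K=O(sk\log p)$.*

For $s=1$, fixed $d$, and growing $P=p$, the bound is $\Omega_d(P^{\sqrt{d/8}-2})$. The scalar guarantee $O(P\log K)$ therefore fails by a polynomial factor in every sufficiently large fixed dimension. The net exponent implied by (5) is smaller than that of Bhore et al. (2026). The purpose of (5) is to cover adaptive queries and to match the dependence on $M$.

**Low rank and high rank.** With one matrix, a branch is a unit vector $a$. It is resolved by a positive semidefinite matrix of trace one that nearly annihilates $a$. A matrix of high rank resolves few branches. Additional constraints exclude matrices of low rank, except near a hidden random set of rank-one matrices that forms the cover. A query of low rank is unlikely to find this exception. Section A.4 makes both statements quantitative.

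### 4.2 SAMPLING SEVERAL BRANCHES AT ONCE

Theorem 3 counts queries and does not bound the work of finding a net. With a margin, uniform branch selection extends to a randomized procedure whose running time also has the square-root form. It selects several unresolved branches and sweeps a random threshold that resolves all of them. The analysis adapts the argument of Patel & Vempala (2026) to sublevel sets.

**Proposition 5 (Discovery by joint sampling).** *Suppose the $K$ responses are $1$-Lipschitz in the Euclidean norm, and $P$ points of the unit ball bound every branch by $c-\mu$, where $0<\mu\le1$. Given $P$, $\mu$, and an integer $r\ge1$, a randomized algorithm using only function values finds a cover in at most*

$$2P^r(4/\mu)^{d/r}(1+\log K)$$

*expected trials. A trial uses at most one sweep and one pass over the branch list. It also uses a number of single-branch evaluations and arithmetic operations polynomial in $d$, $r$, and $\log(2P/\mu)$.*

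The proof is in Section A.6.

## 5 DISCUSSION

When the grid side is polynomial in the certificate size, both threshold discovery and weak nets have exponent of order $\sqrt d$. Equation (3) also restricts future lower bounds for nets. Integer point sets that force an exponent linear in $d$ must have coordinates as large as $\varepsilon^{-\Omega(d)}$.

Our bounds do not match when $\log M$ is much larger than $\log P$, and they do not improve the net bound for arbitrary real point sets. The constant in the exponent is also undetermined. Finally, the hard instances use general convex responses, so special risks such as CVaR mixtures may be easier to check.

## REFERENCES

K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 2020. arXiv:1806.08725.

N. Alon, I. Bárány, Z. Füredi, and D. J. Kleitman. Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing*, 1992.

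Anonymous. Shared thresholds for checking descent in discrete robust learning. Submission to ICLR, 2027.

S. Bhore, R. Browne, and D. W. Zheng. Strong lower bounds for weak epsilon-nets. arXiv:2610.40982, 2026.

H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 1995.

B. Bukh, J. Matoušek, and G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel Journal of Mathematics*, 2011.

B. Chazelle, H. Edelsbrunner, M. Grigni, L. Guibas, M. Sharir, and E. Welzl. Improved bounds on weak ε-nets for convex sets. *Discrete & Computational Geometry*, 1995.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

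M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

S. Har-Peled, M. Jones, and S. Rahul. Active learning a convex body in low dimensions. *Algorithmica*, 2021. arXiv:1903.03693.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

L. Lovász and S. Vempala. Hit-and-run from a corner. *SIAM Journal on Computing*, 2006.

J. Matoušek. A lower bound for weak ε-nets in high dimension. *Discrete & Computational Geometry*, 2002a.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002b.

S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. Preprint, 2026.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

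N. Rubin. Stronger bounds for weak epsilon-nets in higher dimensions. arXiv:2104.12654, 2021.

H. Wang and J. Zahl. Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655, 2025.

## A FULL PROOFS

Sections A.1–A.3 prove the upper bounds, and Section A.4 proves the lower bound. Section A.5 chooses the parameters in Theorem 1. Section A.6 analyzes joint sampling.

### A.1 DEEP POINTS ON A REFINED GRID

Fix a probability distribution $\sigma$ on $\mathcal G$. For $Y\subseteq\mathcal G$ and $z\in\mathbb R^d$, define

$$\operatorname{dep}_Y(z)=\min\{\sigma(Y\cap H):\ H\text{ is a closed halfspace containing }z\}.$$

This depth is not normalized by $\sigma(Y)$, so it is monotone under inclusion of $Y$. Put

$$q=2(d+1)^2,\qquad \mathcal R=q^{-1}\mathbb Z^d\cap[-M,M]^d,\qquad \tau=12d^2\lambda .$$

The refined grid $\mathcal R$ has $N=(2qM+1)^d\le(17d^2M)^d$ points.

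We use Grünbaum's inequality: a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum, 1960).

**Lemma 6 (Deep refined-grid point).** *For every $Y\subseteq\mathcal G$, some $z\in\mathcal R$ has $\operatorname{dep}_Y(z)\ge\sigma(Y)/\tau$.*

*Proof.* Suppose not. Then every $z\in\mathcal R$ lies in a closed halfspace $H_z$ with $\sigma(Y\cap H_z)<\sigma(Y)/\tau$. We will cover $Y$ by at most $\tau$ of these halfspaces, which is a contradiction.

Start with $Y_0=Y$. While $Y_i$ is nonempty, let $C=\operatorname{conv}Y_i$, let $j=\dim C$, and let $g$ be the centroid of $C$ within its affine hull. By Carathéodory's theorem, $g=\sum_{l=0}^d\alpha_lv_l$ is a convex combination of points $v_l\in Y_i$. The numbers $\lceil(q-d-1)\alpha_l\rceil$ sum to at most $q$. We can therefore choose integers $m_l\ge(q-d-1)\alpha_l$ with sum exactly $q$. With $\kappa=(d+1)/q$,

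$$z=\frac1q\sum_l m_lv_l=(1-\kappa)g+\kappa u\qquad\text{for some }u\in C .$$

This point belongs to $\mathcal R$. Set $Y_{i+1}=Y_i\setminus H_z$.

If $j=0$, then $Y_{i+1}$ is empty. If $j\ge1$, then $z$ is the centroid of $C'=(1-\kappa)C+\kappa u\subseteq C$, and

$$\operatorname{vol}_jC'\ge(1-j\kappa)\operatorname{vol}_jC\ge\tfrac12\operatorname{vol}_jC .$$

The set $H_z\cap\operatorname{aff}C$ is either all of $\operatorname{aff}C$ or a closed halfspace of it containing $z$. By Grünbaum's inequality for $C'$, it contains at least a $1/(2e)$ fraction of $C$. Since $\operatorname{conv}Y_{i+1}\subseteq C\setminus H_z$,

$$\operatorname{vol}_j(\operatorname{conv}Y_{i+1})\le\Big(1-\frac1{2e}\Big)\operatorname{vol}_jC\le e^{-1/6}\operatorname{vol}_jC .$$

A $j$-dimensional polytope with vertices in $\mathcal G$ contains a lattice simplex whose Gram determinant is a positive integer. Its $j$-volume is therefore at least $1/j!$. Its diameter is at most $2M\sqrt d$, so its $j$-volume is at most $(2M\sqrt d)^j$. Hence each dimension $j\ge1$ occurs for at most

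$$1+6d\log(2Md^{3/2})\le1+9d\lambda$$

indices $i$. The process empties $Y$ within $1+d(1+9d\lambda)$ steps, which is at most $\tau$ because $\lambda\ge\log2$. □

### A.2 PROOF OF THEOREM 2

Set $\eta=\varepsilon/2$ and $\delta=\eta^{r+1}/\tau$, and define

$$\operatorname{core}(Y)=\{z\in\mathcal R:\ \operatorname{dep}_Y(z)\ge\delta\}.$$

Cores are monotone under inclusion. By Lemma 6, $\operatorname{core}(Y)$ is nonempty whenever $\sigma(Y)\ge\eta^{r+1}$.

**Stable pieces.** Call $A\subseteq\mathcal G$ *stable* if $\sigma(A)\ge\eta^r$ and

$$|\operatorname{core}(Y)|\ge N^{-1/r}|\operatorname{core}(A)|\quad\text{for every }Y\subseteq A\text{ with }\sigma(Y)\ge\eta\,\sigma(A). \tag{6}$$

We claim that every $A_0\subseteq\mathcal G$ with $\sigma(A_0)\ge\eta$ contains a stable set. Suppose it does not. For $i=0,\dots,r-1$, assume that $A_i\subseteq A_0$ has mass at least $\eta^{i+1}\ge\eta^r$. Then $A_i$ must violate (6), which gives $A_{i+1}\subseteq A_i$ with

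$$\sigma(A_{i+1})\ge\eta^{i+2},\qquad|\operatorname{core}(A_{i+1})|<N^{-1/r}|\operatorname{core}(A_i)| .$$

It follows that $|\operatorname{core}(A_r)|<N^{-1}|\operatorname{core}(A_0)|\le1$. But $\sigma(A_r)\ge\eta^{r+1}$, so this core is nonempty. This contradiction proves the claim.

Remove stable sets from $\mathcal G$ one at a time until the remaining mass is below $\eta$. Call the removed sets *pieces*. A convex set $C$ with $\sigma(C)\ge\varepsilon$ has mass greater than $\eta$ in their union. Some piece $A$ therefore satisfies $\sigma(C\cap A)\ge\eta\,\sigma(A)$.

It now suffices to build, for each piece $A$, a set meeting $\operatorname{conv}Y$ for every $Y\subseteq A$ with $\sigma(Y)\ge\eta\,\sigma(A)$.

**Short descriptions.** Fix such a set $Y$ and start from $A$. Whenever a closed halfspace disjoint from $Y$ contains mass at least $\delta$ of the current set, delete the points in that halfspace. Let $Y^+$ be the final set. Then $Y\subseteq Y^+\subseteq A$, and the number of deletions is at most $m_A=\lfloor\sigma(A)/\delta\rfloor$. Moreover,

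$$\operatorname{core}(Y^+)\subseteq\operatorname{conv}Y. \tag{7}$$

To see this, take $z\notin\operatorname{conv}Y$. Some closed halfspace contains $z$ and misses $Y$. Because the deletions have stopped, that halfspace contains less than $\delta$ of the mass of $Y^+$. Thus $z\notin\operatorname{core}(Y^+)$.

Halfspaces in $\mathbb R^d$ have VC-dimension $d+1$. By the Sauer–Shelah lemma, they cut out at most $h=(|\mathcal G|+1)^{d+1}$ subsets of $\mathcal G$, including the empty set (Matoušek, 2002b, Chapter 10). As $Y$ varies, there are consequently at most $h^{m_A}$ different sets $Y^+$. We also have

$$1\le\log h\le2d^2\log(2M+2)\le4d^2\lambda .$$

**Sampling a core.** Draw $n_A=\lfloor N^{1/r}m_A\log h\rfloor+1$ independent uniform points from the nonempty set $\operatorname{core}(A)$. By monotonicity and (6), each $\operatorname{core}(Y^+)$ is a subset of relative size at least $N^{-1/r}$. The probability that the sample misses one of these cores is at most

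$$h^{m_A}\exp(-n_AN^{-1/r})<1 .$$

Some sample therefore meets all of them. By (7), it meets every required convex hull.

Take the union of these samples over the pieces. Since $m_A\ge1$ and $\sum_Am_A\le1/\delta$, its size is at most

$$\frac{2N^{1/r}\log h}{\delta}\le2\,(17d^2M)^{d/r}\cdot4d^2\lambda\cdot12d^2\lambda\cdot(2/\varepsilon)^{r+1}.$$

This is (2). □

### A.3 PROOF OF THEOREM 3

Both ways of returning give a correct answer. Suppose $T^*\subseteq\mathcal G$ is a cover with $|T^*|\le P$, and consider an unsuccessful round.

The set $C$ is convex. It contains no $z\in S$, because $F_B(z)\ge c$ violates the inequality indexed by $z$. Its normalized weight is therefore below $1/(2P)$. The round multiplies the total weight by at most $e^{1/(2P)}$.

By the subgradient inequality, $C$ contains every $t$ with $F_B(t)<c$. In particular, it contains a point of $T^*$. After $n$ unsuccessful rounds, some point of $T^*$ has been doubled at least $n/P$ times, so

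$$2^{n/P}\le|\mathcal G|\,e^{n/(2P)} .$$

Since $\log|\mathcal G|\le2d\lambda$, this gives $n\le10.4\,Pd\lambda$, and hence $n+1\le12Pd\lambda$. A successful round occurs within the limit. Each round uses at most $W(d,M,1/(2P))$ sweeps, which proves (4). □

### A.4 PROOF OF THEOREM 4

Say that a run *resolves* branch $B$ if it queries $B$ or sweeps a point where $F_B<c$. The following coupling is the one used in Theorem 4 of Anonymous (2027).

**Lemma 7 (Every branch needs evidence).** *On a descending instance, an algorithm with error at most $1/3$ on all instances resolves each branch with probability at least $1/3$.*

*Proof.* Replace $F_B$ by $\max\{F_B,c\}$. The new response is convex and coercive, and the new instance is not descending. Wherever $F_B(t)\ge c$, the old value and subgradient remain valid answers. Runs with the same random choices therefore agree until $B$ is resolved. Their probabilities of reporting descent differ by at least $1/3$. □

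**Parameters.** Put

$$P=p^s,\qquad n=\frac{sk}2,\qquad\omega=\frac2p,\qquad\gamma=\sqrt{3n}\,\omega,\qquad\xi=\Big(\frac{19d}p\Big)^{n/2}.$$

Since $k\sqrt n\le d$ and $4e\sqrt3<19$, we have $2ek\gamma\le19d/p\le1$. It follows that

$$\omega^2\le\gamma\le\tfrac16,\qquad\sqrt n\,\omega^2\le\gamma/2 .$$

A threshold is a tuple $Z=(Z_1,\dots,Z_s)$ of symmetric $k\times k$ matrices. Its coordinates are the upper-triangular entries, padded with extra coordinates to reach dimension $d$. We use the Euclidean norm formed from the Frobenius norms of the matrices and the extra coordinates. Let $\mathcal D$ be the compact convex set on which each $Z_i$ is positive semidefinite with trace one and the extra coordinates vanish.

Let $\Omega$ be the product of $s$ unit spheres in $\mathbb R^k$. A *test* is a tuple $V=(V_1,\dots,V_s)$ of subspaces of $\mathbb R^k$ with $\sum_i\dim V_i=n$. Writing $\Pi$ for orthogonal projection, define

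$$\langle V,Z\rangle=\sum_i\operatorname{tr}(\Pi_{V_i}Z_i),\qquad E_V=\{x\in\Omega:\ \|\Pi_{V_i}x_i\|^2\le2\gamma\text{ for all }i\}.$$

The map $Z\mapsto\langle V,Z\rangle$ is $\sqrt n$-Lipschitz.

**Small projections.** Let $x$ be a uniform unit vector in $\mathbb R^k$, and let $\Pi$ have rank $m$ with $0<m<k$. Lemma 2.2 of Dasgupta & Gupta (2003) gives

$$\Pr\big(\|\Pi x\|^2\le\beta m/k\big)\le(e\beta)^{m/2}\qquad(0<\beta<1).$$

Hence $\Pr(\|\Pi x\|^2\le2\gamma)\le(2ek\gamma)^{m/2}$. This inequality also holds trivially for $m=0$ and $m=k$. Multiplying over the $s$ spheres shows that every $E_V$ has uniform measure at most $\xi$.

**The branches.** After the map $x\mapsto(x_ix_i^\top)_i$, each $E_V$ is an intersection of $s$ halfspaces. These sets therefore have VC-dimension polynomial in $d$. By the Vapnik–Chervonenkis approximation theorem, some multiset of size polynomial in $d$ and $1/\xi$ approximates all their measures within $\xi$ (Matoušek, 2002b, Chapter 10).

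Repeating this multiset if necessary gives a list $\mathcal A\subset\Omega$ of $K\ge1/\xi$ labels with $\log K=O(sk\log p)$. Every $E_V$ contains at most a $2\xi$ fraction of the labels. The labels are our branches, and the comparison level is $c=0$.

**The responses.** For a finite set $X\subset\Omega$, call a test $V$ *active* if $\sum_i\|\Pi_{V_i}x_i\|^2\ge2\gamma$ for every $x\in X$. For $a\in\mathcal A$, define

$$F_a^X(Z)=\max\Big\{\max_i a_i^\top Z_ia_i-2\omega^2,\ \ \operatorname{dist}(Z,\mathcal D)-\omega^2,\ \ \max_{V\text{ active}}\big(\gamma-\langle V,Z\rangle\big)\Big\}. \tag{8}$$

The last term is omitted if no test is active. These functions are convex, coercive, and $\sqrt n$-Lipschitz. The *reference instance* has $X=\varnothing$, so all its tests are active. For every $X$ we have $-\omega^2\le F_a^X\le F_a^\varnothing$.

Let $t_a\in\mathcal D$ have blocks $(I-a_ia_i^\top)/(k-1)$. Every test satisfies

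$$\langle V,t_a\rangle\ge\frac{n-s}{k-1}\ge\frac13\ge\gamma+\omega^2 .$$

Thus $F_a^X(t_a)=-\omega^2$ for every $X$. We let each branch query return $(-\omega^2,t_a)$, which does not depend on $X$.

**The hidden cover.** For each $i$, independently choose a uniformly random orthonormal pair $u_i,v_i\in\mathbb R^k$. Set

$$X_i=\{\cos(\pi l/p)\,u_i+\sin(\pi l/p)\,v_i:\ 0\le l<p\},\qquad X=X_1\times\dots\times X_s .$$

Each of the $P$ indexed points of $X$ is uniformly distributed on $\Omega$.

Fix a branch $a$. The plane spanned by $u_i$ and $v_i$ contains a unit vector orthogonal to $a_i$. Up to sign, this vector is within angle $\pi/(2p)$ of some $x_i\in X_i$, so $|\langle a_i,x_i\rangle|\le\omega$. At $Z=(x_ix_i^\top)_i$, the three terms of (8) are at most $-\omega^2$, $-\omega^2$, and $-\gamma$. Hence $F_a^X(Z)=-\omega^2$.

Round all entries of these $P$ thresholds to multiples of $1/M$. Every response changes by at most

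$$\sqrt n\cdot\frac{k\sqrt s}{2M}\le\frac dM\le\frac1{p^2}<\omega^2 .$$

The rounded points are still a cover, and their entries lie in $[-1,1]$. After all coordinates are rescaled by $M$, this is a cover of at most $P$ points in $\mathcal G$.

**A reference query resolves few branches.** Fix $Z$, and suppose $F_a^\varnothing(Z)<0$ for some $a$. Let $Z'$ be the point of $\mathcal D$ nearest to $Z$. Then $\|Z-Z'\|<\omega^2$, and every test satisfies

$$\langle V,Z'\rangle>\gamma-\sqrt n\,\omega^2\ge\gamma/2 .$$

Choose an orthonormal eigenbasis in each block of $Z'$, and order all $2n$ vectors by eigenvalue. The lower $n$ vectors span a test, so their eigenvalues sum to more than $\gamma/2$. Each of the upper $n$ eigenvalues therefore exceeds $\gamma/(2n)$. Let $V^+$ be the test spanned by the upper vectors. It depends only on $Z$.

Every branch $a$ resolved at $Z$ satisfies, for each $i$,

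$$\frac\gamma{2n}\|\Pi_{V_i^+}a_i\|^2\le a_i^\top Z_i'a_i<3\omega^2 .$$

Since $6n\omega^2/\gamma=2\gamma$, all such branches lie in $E_{V^+}$. A sweep on the reference instance thus resolves at most a $2\xi$ fraction of the branches. The same holds for a branch query, because $1/K\le\xi$.

**A sweep rarely distinguishes the instances.** For each $Z$, fix a test $V(Z)$ minimizing $\langle V,Z\rangle$. On the reference instance, return a subgradient of the first term in (8) that attains the maximum. Use fixed rules for the first two terms, and use the gradient of $-\langle V(Z),\cdot\rangle$ for the third.

If $V(Z)$ is active for $X$, all three terms have the same values in both instances. The reference subgradients are then valid for $X$, and we return them. Otherwise we return any valid subgradients. For fixed $Z$,

$$\Pr_X\big(V(Z)\text{ is inactive}\big)\le\Pr_X\big(X\cap E_{V(Z)}\ne\varnothing\big)\le P\xi . \tag{9}$$

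**Counting queries.** Suppose an algorithm has error at most $1/3$ on all instances and uses at most $\bar Q$ expected queries on every hidden-cover instance. Put $m=\lfloor6\bar Q\rfloor$. By Markov's inequality, it makes more than $m$ queries on such an instance with probability at most $1/6$.

Fix its random choices and run it for at most $m$ queries on the reference instance. This run is independent of $X$ and resolves at most a $2m\xi$ fraction of the branches. By (9), the run on instance $X$ agrees with it throughout these queries, except with probability at most $mP\xi$.

The expected fraction of branches resolved on instance $X$ is therefore at most $1/6+m(P+2)\xi$. By Lemma 7, it is at least $1/3$. Using $P+2\le2P$, we obtain

$$\bar Q\ge\frac m6\ge\frac1{72P\xi},$$

which is (5). □

### A.5 PROOF OF THEOREM 1

**Upper bounds.** Let $I=\log(2P)$, so that $\log2\le I\le3d\lambda$. Take $r=\lceil\sqrt{d\lambda/I}\,\rceil$ in Theorem 2, and apply Theorem 3. The logarithms of both resulting bounds are

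$$O\big(\log(2+d\lambda)+d\lambda/r+rI\big)=O\big(\sqrt{d\lambda I}\big).$$

In the range of (1), we have $\lambda\le2\log M$ and $I\le2\log P$.

**Lower bounds.** Assume $M\ge(20d)^6$ and $M\le P\le M^d$. Put

$$p=\lfloor M^{1/3}\rfloor,\qquad s=\lfloor\log P/\log M\rfloor\ge\frac{\log P}{2\log M}.$$

Then $p\ge(20d)^2$, $dp^2\le M\le p^4$, and $2p^s\le P$. Since $p\ge400$, we also have $12d\lambda\le0.6\sqrt p\cdot5\log p\le p$.

First suppose $d\ge1176s$. Let $k$ be the largest even integer with $sk(k+1)/2\le d$. Then $k\ge48$, and maximality gives $d/s<(k+2)(k+3)/2\le k^2$. Because $p/(19d)\ge\sqrt p$, Theorem 4 yields

$$Q(d,M,P)\ge Q(d,M,p^s)\ge p^{s(k/8-1)}/72 .$$

Theorem 3 then yields

$$W(d,M,1/P)\ge W\big(d,M,1/(2p^s)\big)\ge\frac{Q(d,M,p^s)}{12p^sd\lambda}\ge p^{s(k/8-3)}/72 .$$

Both quantities are at least $p^{sk/16}/72\ge p^{sk/32}$. Their logarithms are therefore at least $\sqrt{ds}\,\log M/128$, which is $\Omega(\sqrt{d\log M\log P})$.

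Now suppose $d<1176s$. Then $\sqrt{d\log M\log P}\le35\log P$, so lower bounds linear in $P$ suffice. Choose $P$ distinct grid points $z$. Their uniform distribution requires $P$ net points at $\varepsilon=1/P$. At level zero, the responses $\|t-z\|-1/3$ have disjoint sublevel sets, so each query resolves at most one branch. Lemma 7 gives $Q(d,M,P)\ge P/3\ge\sqrt P$. □

### A.6 PROOF OF PROPOSITION 5

We use two standard routines.

- A $1$-Lipschitz convex function can be minimized over the unit ball to accuracy $\zeta$, from its values, in time polynomial in $d$ and $\log(1/\zeta)$ (Grötschel et al., 1988).
- Suppose a convex body is given by a membership oracle and known inner and outer balls. It can be sampled within total variation distance $\zeta$ of uniform in time polynomial in $d$, $\log(1/\zeta)$, and the logarithm of the ratio of the radii. This combines ellipsoidal rounding (Grötschel et al., 1988) with hit-and-run (Lovász & Vempala, 2006).

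**One trial.** Put $\rho=P^{-r}(\mu/4)^{d/r}$, and let $U$ be the set of unresolved branches. Choose $i$ uniformly from $\{0,\dots,r-1\}$, and draw $B_1,\dots,B_i$ independently and uniformly from $U$. Define

$$C_i=\{t:\ \|t\|\le2,\ \ F_{B_l}(t)\le c-\mu/2\text{ for }1\le l\le i\}.$$

If $i\ge1$, minimize $\max_lF_{B_l}$ over the unit ball to accuracy $\mu/4$. Abandon the trial if the value found exceeds $c-3\mu/4$. Otherwise the point found is the center of a ball of radius $\mu/4$ inside $C_i$. If $i=0$, use the origin as this center. Sample a point within total variation distance $\rho/2$ of uniform on $C_i$, and sweep it.

**Expected progress.** One of the $P$ assumed points, say $t^*$, satisfies $F_B(t^*)\le c-\mu$ on a set $U^*\subseteq U$ of size at least $|U|/P$. The expected fraction of $U$ resolved equals the probability of resolving one further uniform branch $B_{i+1}$.

Given $i$, all of $B_1,\dots,B_{i+1}$ lie in $U^*$ with probability at least $P^{-r}$. Conditional on this event, they are independent and uniform on $U^*$, and the trial is not abandoned. An exactly uniform sample then resolves $B_{i+1}$ with probability at least $\operatorname{vol}C_{i+1}/\operatorname{vol}C_i$.

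For any sequence $B_1,\dots,B_r$ in $U^*$, the set $C_r$ contains the ball of radius $\mu/2$ about $t^*$. The inequality of arithmetic and geometric means gives

$$\frac1r\sum_{i=0}^{r-1}\frac{\operatorname{vol}C_{i+1}}{\operatorname{vol}C_i}\ \ge\ \Big(\frac{\operatorname{vol}C_r}{\operatorname{vol}C_0}\Big)^{1/r}\ \ge\ (\mu/4)^{d/r}.$$

With exact sampling, a trial therefore resolves an expected fraction at least $\rho$ of $U$. With approximate sampling, this fraction is at least $\rho/2$.

Resolving a fraction $f$ of $U$ lowers the harmonic number $\sum_{j\le|U|}1/j$ by at least $f$. That number starts at no more than $1+\log K$ and remains nonnegative. The expected number of trials is thus at most $2(1+\log K)/\rho$. □
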